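\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rr}{\mathcal{R}_{\text{ratio}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gram}{y^T(H^\infty)^{-1}y}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{On the Rashomon ratio of two-layer neural networks:\\
matching bounds and a nearly optimal measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{abstract}
The Rashomon ratio is the probability that a randomly drawn model has loss at most $\gamma$. For two-layer ReLU networks, previous work left open how to choose the probability measure so that this ratio is large, and whether the ratio is governed by the Gram matrix $H^\infty$. We answer both questions. Suppose that the labels come from a network of norm $B$, and let $N=B^2/\gamma$. For Gaussian hidden weights and arbitrary magnitudes of the output weights, we determine the worst-case value of $\ln(1/\text{ratio})$ over all dimensions and data distributions, up to logarithmic factors. With $m\ge N$ equal output weights and $m$ polynomial in $N$, it is about $N\sqrt m$, and no width brings it below $N^{3/2-o(1)}$. When the $r$-th output weight is about $1/\sqrt r$, it is $O(N\ln^4N)$ at all large widths, and no measure does better than order $N$. A random interpolating network then attains the optimal margin bound up to logarithmic factors, with no dependence on the width or the dimension. The construction extends to every fixed depth. Finally, for wide networks with equal weights, $\ln(1/\text{ratio})$ lies between the first and third powers of a regularized form of $\gram/\gamma$, and the third power is attained.

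\section{Introduction}
The Rashomon set of a learning problem collects all the models that perform well on it \cite{breiman}, and the Rashomon ratio is the measure of that set \cite{semenova}. When the ratio is $e^{-K}$, a list of about $e^K$ random models is likely to contain a good one, and the amount of data needed to identify it is proportional to $K$. A large ratio can therefore account for generalization without any reference to a training algorithm.

Coupkova and Boutin \cite{cb} developed this idea for infinite hypothesis sets. For a two-layer ReLU network with $m$ hidden nodes and inputs in $\mathbb R^d$, they state a lower bound on the ratio whose logarithm is of order $-dm\ln(dm)$. They suggest that the size of the Rashomon set may explain the performance of neural networks, and that it may be tied to the quantity $\gram$ of \cite{arora}. They also ask how to choose a measure that makes the ratio large. A measure that depends on the labels can simply be placed on a good model, so we consider measures that are fixed before the labels are seen.

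The first part of this paper is about the choice of the measure. The hidden weights are standard Gaussian, and the output weights have random signs and fixed magnitudes $a_1\ge\dots\ge a_m$. The labels come from a two-layer network of any width with norm at most $B$, and $N=B^2/\gamma$. We show that the worst-case value of $\ln(1/\text{ratio})$ is, up to logarithmic factors, $N$ times an explicit function of the sequence $(a_r)$ (Theorem \ref{main}). For a width $m$ that is a fixed power of $N$ greater than one, the result is
\[
\begin{array}{c|cccc}
a_r^2\ \text{proportional to} & 1 & r^{-\beta},\ 0<\beta<1 & r^{-1} & r^{-\beta},\ \beta>1\\ \hline
\ln(1/\text{ratio}) & N\sqrt m & N m^{(1-\beta)/(2-\beta)} & N & N^{\beta}
\end{array}
\]
The first column is the usual initialization, for which additional width is harmful. The third column cannot be improved by any measure on any hypothesis set, even one chosen with knowledge of the distribution of the inputs. We also obtain a measure with the same property for each fixed depth (Theorem \ref{deep}).

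In the second part we return to the Gram matrix. For wide networks with equal output weights, we prove that the Rashomon ratio is large if and only if the labels are close, after adding a constant, to labels with a small value of $\gram$. The two directions differ by a cube, and the cube cannot be removed (Theorem \ref{gramthm} and Lemma \ref{three}).

We end with the consequence for classification. Under the nearly optimal measure, a random network that fits $n$ training points has error $\tilde O(B^2/n)$ whenever some network of norm $B$ separates the classes with margin one (Theorem \ref{margin}). Up to logarithmic factors, no learning method has a better guarantee. Our results concern the number of samples. They do not give an efficient way to draw such a network.

\section{Related work}
The view that neural networks generalize because good solutions occupy a large volume was tested in \cite{valle,chiang}. The closest lower bounds on this volume assume a narrow teacher network. Those of Buzaglo et al.\ \cite{buzaglo} and of Madhow and Wang \cite{madhow} deteriorate with the width of the student. For mean-field Bayesian networks, Vaintrob and H\"anni \cite{vaintrob} obtain a cost that is polynomial in the width of the teacher and in the input dimension. We assume only a bound on the norm of the teacher. Our bound for the nearly optimal measure depends on neither width nor on the dimension, and we prove matching bounds in the other direction. Heavy-tailed weights and unequal scalings of the nodes were proposed earlier as ways to escape the kernel limit \cite{neal,caron}. Our result identifies the best decay rate for the Rashomon ratio.

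Dimension-free generalization bounds for networks of bounded norm are known through Rademacher complexity \cite{bach,golowich}, and gradient descent is biased towards such networks \cite{chizat}. These arguments do not provide a measure that is independent of the data. The direct way to build one is to sample $N$ nodes of the teacher by Maurey's method \cite{barron} and to reach each of them by shifting a Gaussian, as in \cite{langford}. Each shift costs $N$, so the total is $N^2$. We reduce this by a telescoping argument, an idea that we take from the entropy of convex hulls \cite{ckp} and from multilevel Monte Carlo \cite{giles,syed}. Our contribution is to carry it out inside a network with independent nodes and arbitrary output weights, and to show that the resulting cost is necessary.

For the Gram matrix, we use the description of the tangent kernel as a transport of the initial weights \cite{ji}. In a fixed dimension, the tangent kernel is known to be rougher than the covariance kernel of the random network \cite{bietti}. This difference is the source of the cube in Theorem \ref{gramthm}.

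\section{Preliminaries}
\subsection{Notation}
Inputs $x$ are unit vectors in $\mathbb R^d$ with distribution $\mu$, which may be the empirical distribution of a training set. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, $\sigma(t)=\max(t,0)$ for the ReLU, and $Z$ for a standard normal variable. The letters $C,c,C_0,c_0,C_1$ denote positive absolute constants, and $C,c$ may change from line to line. The networks of norm at most $B$ form the set
\[
\V_B=\Big\{x\mapsto\sum_j\alpha_j\sigma(u_j\cdot x):\ \|u_j\|\le1,\ \sum_j|\alpha_j|\le B\Big\},
\]
where the sums are finite and of any length. After adding a zero term if necessary, each $g\in\V_B$ can be written as
\begin{equation}\label{rep}
g(x)=B\,\E[\epsilon\,\sigma(U\cdot x)],
\end{equation}
where $(\epsilon,U)$ takes finitely many values, $\epsilon=\pm1$ and $\|U\|\le1$.

We write $\|X\|_{\psi_2}$ for the subgaussian norm and use two standard facts \cite{vershynin}. If $X$ is an $A$-Lipschitz function of independent standard normal variables, then $\|X-\E X\|_{\psi_2}\le CA$. The same holds if $X$ is a sum of independent variables bounded by numbers $A_i$ with $\sum A_i^2\le A^2$.

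\subsection{Rashomon set, Rashomon ratio}
Except in Section \ref{sec:adv}, the labels are $y=g(x)$ and the loss is the squared loss $\|f-g\|_\mu^2$.

\begin{definition}[anchored Rashomon ratio]
For a probability measure $\rho$ on a hypothesis set and $\gamma>0$, let
\[
\Rr(\gamma)=\rho\{f:\|f-g\|_\mu^2\le\gamma\}.
\]
\end{definition}

If the labels are noisy and $g$ is the regression function, the set above is contained in the set of models within $\gamma$ of the optimal loss. Our lower bounds on $\Rr$ therefore also hold for the true Rashomon ratio of \cite{cb}.

\begin{definition}[worst-case exponent]
Let $B^2\ge\gamma$ and $N=B^2/\gamma$. For a measure $\rho$ that is specified in every dimension, let
\[
\K(\rho)=\sup_{d,\ \mu,\ g\in\V_B}\ \ln\frac1{\Rr(\gamma)}.
\]
\end{definition}

All our lower bounds on the ratio come from a change of measure. If $Q(A)\ge1/2$, then the data processing inequality gives $\KL(Q\|\rho)\ge\frac12\ln(1/\rho(A))-\ln2$, that is,
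\begin{equation}\label{change}
\ln(1/\rho(A))\le2\KL(Q\|\rho)+\ln4.
\end{equation}
By Markov's inequality, this applies to the Rashomon set whenever $\E_Q\|f-g\|_\mu^2\le\gamma/2$.

\subsection*{Notes about the probability measure $\rho$}
Given $a_1\ge\dots\ge a_m>0$, let $\rho_a$ be the law of the network
\[
f(x)=\sum_{r=1}^m s_ra_r\,\sigma(w_r\cdot x),
\]
where the $s_r$ are uniform signs, $w_r\sim\mathcal N(0,I_d)$, and all of them are independent. We put $a_r=0$ for $r>m$. The measure of \cite{arora,cb} is the case of equal weights, $a_r=\kappa/\sqrt m$.

The overall scale cannot be large. Let $g=0$ and let $\mu$ be uniform on $d$ orthonormal vectors. Given the signs, the values of $f$ at these vectors are independent and identically distributed, with variance $(\frac12-\frac1{2\pi})\sum a_r^2>\frac13\sum a_r^2$. By the law of large numbers,
\begin{equation}\label{cloud}
\textstyle\sum_r a_r^2\ge3\gamma\quad\text{implies}\quad\Rr(\gamma)\to0\ \text{ as }d\to\infty.
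\end{equation}
Thus $\K(\rho_a)=\infty$ in that case. The next lemma gives a limit that applies to every measure.

\begin{lemma}\label{any}
Let $k=\lfloor N/256\rfloor\ge1$ and let $\mu$ be uniform on $k$ orthonormal vectors. For every probability measure on functions there is $g\in\V_B$ with $\Rr(\gamma)\le e^{-k/3}$.
\end{lemma}
\begin{proof}
For $\xi\in\{\pm1\}^k$, the linear function $g_\xi$ with values $8\sqrt\gamma\,\xi_i$ belongs to $\V_B$, because $u\cdot x=\sigma(u\cdot x)-\sigma(-u\cdot x)$. If $\|f-g_\xi\|_\mu^2\le\gamma$, then the sign of $f$ differs from $\xi$ at no more than $k/64$ points. For fixed $f$ and uniform $\xi$, this has probability at most $e^{-k/3}$ by Hoeffding's inequality. Averaging over $f$ gives the claim.
\end{proof}

\section{Rashomon ratio of a two-layer neural network with arbitrary output weights}
For an integer $k\ge1$ and for $t\ge1$, define
\[
\lambda_k=\min\Big\{\lambda\in\{1,2,\dots\}:\sum_{k\le r<(\lambda+1)k}a_r^2\ge\frac\gamma\lambda\Big\},
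\qquad\Lambda(t)=\max_{k\le t}\lambda_k,
\]
with $\lambda_k=\infty$ for $k>m$. The number $\lambda_k$ is small when the nodes whose index is comparable to $k$ carry a substantial part of the allowed variance $\gamma$.

\begin{theorem}\label{main}
There are absolute constants $c_0\le1$ and $C$ such that the following hold.
\begin{itemize}
\item[(i)] If $\sum a_r^2\le c_0\gamma$, then
\[
\K(\rho_a)\le CN\ln^2(2N)\;\Lambda\big(CN\ln(2N)\big).
\]
\item[(ii)] Let $\sum a_r^2\le\gamma$ and $\ell=\ln(3N\gamma/a_m^2)$. If $m\ge N\ge C\ell^8$, then
\[
\K(\rho_a)\ge\frac N{C\ell^7}\;\Lambda\Big(\frac N{C\ell^8}\Big).
\]
\end{itemize}
\end{theorem}

The two parts follow from Lemmas \ref{steer} and \ref{hard}. In both lemmas we rescale so that $\gamma=1$.

\subsection{Lower bound for the Rashomon ratio}
Shifting $w_r$ by $bu/a_r$ with $\|u\|\le1$ costs at most $b^2/(2a_r^2)$ in relative entropy. The node then computes $b\,\sigma(u\cdot x)$ up to an error of order $a_r$. This error has a nonzero mean, so it accumulates when many nodes are shifted. We cancel the means by using the nodes in pairs with opposite signs. The pairs are placed on the edges of a binary tree and carry a flow of size $B$ from the root to about $B^2$ leaves. The cost is then the energy of an electrical flow with conductances $a_r^2$.

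\begin{lemma}\label{steer}
Let $\sum a_r^2\le1$, $B\ge1$, $h=\lceil\log_2B^2\rceil$, $J=h+1$ and $M_j=2^jJ$. Assume $m\ge2M_h$. For every $g\in\V_B$ there is a distribution $Q$ of the signs and hidden weights such that
\[
\KL(Q\|\rho_a)\le6B^2J\sum_{j=0}^h\lambda_{2M_j}
\]
and, under $Q$, $\|f(x)-g(x)\|_{\psi_2}\le C_0$ for every unit vector $x$.
\end{lemma}
\begin{proof}
\emph{Allocating the nodes.} Let pair $p$ consist of the nodes $2p-1$ and $2p$. Take a complete binary tree with levels $0,\dots,h$. To the vertex $v$ with number $i\in\{0,\dots,2^j-1\}$ on level $j$, assign the pairs
\[
p_t=j+1+iJ+(t-1)M_j,\qquad t=1,2,\dots
\]
These progressions are disjoint, and $p_t\le tM_j$. Write $\lambda=\lambda_{2M_j}$. Since $(a_r)$ is nonincreasing,
\[
\sum_{t=1}^\lambda a_{2p_t}^2\ \ge\ \frac1{2M_j}\sum_{2M_j\le r<(\lambda+1)2M_j}a_r^2\ \ge\ \frac1{2M_j\lambda}.
\]
Form a set $I_v$ by taking $p_1,p_2,\dots$ in order, stopping after $\lambda$ terms or as soon as $\sum_{p\in I_v}a_{2p}\ge M_j^{-1/2}$. Discard any pairs with $a_{2p}=0$. Put
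\[
c_v=\sum_{p\in I_v}a_{2p}^2,\qquad A_v=\sum_{p\in I_v}a_{2p-1}.
\]
We have $c_v\ge1/(2M_j\lambda)$, by the bound above in the first case and by the Cauchy--Schwarz inequality in the second. Since $a_{2p_{t+1}-1}\le a_{2p_t}$, the stopping rule also gives $A_v\le a_{2p_1-1}+M_j^{-1/2}$. Hence
\begin{equation}\label{Av}
\sum_vA_v^2\le2\sum_ra_r^2+2\sum_{j=0}^h\frac{2^j}{M_j}\le4.
\end{equation}

\emph{Defining $Q$.} Draw an independent copy $(\epsilon_v,U_v)$ of the pair in \eqref{rep} for each vertex. For $v$ on level $j$ and $p\in I_v$, let $b_p=B2^{-j}a_{2p}^2/c_v$, so that $\sum_{p\in I_v}b_p=B2^{-j}$.
\begin{itemize}
\item Node $2p$ is attached to $v$. Its sign is $\epsilon_v$ and its weight has law $\mathcal N(b_pU_v/a_{2p},I_d)$.
\item If $v$ has a parent $v'$, node $2p-1$ is attached to $v'$. Its sign is $-\epsilon_{v'}$ and its weight has law $\mathcal N(b_pU_{v'}/a_{2p-1},I_d)$.
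\end{itemize}
All other nodes keep their original law, and the nodes are independent given the variables $(\epsilon_v,U_v)$. Fixing a sign costs $\ln2$. By convexity of relative entropy and $2^h\le2B^2$,
\[
\KL(Q\|\rho_a)\le\sum_v\sum_{p\in I_v}\Big(\frac{b_p^2}{a_{2p}^2}+2\Big)
\le\sum_{j=0}^h\big(2B^2J+2^{j+1}\big)\lambda_{2M_j}\le6B^2J\sum_{j=0}^h\lambda_{2M_j}.
\]

\emph{Bounding the error.} Fix $x$. Node $r$ contributes $s_r\sigma(\tau_r+a_rZ_r)$, where the $Z_r$ are independent standard normal variables. Here $\tau_r=b_pU_v\cdot x$ if the node belongs to pair $p$ and is attached to $v$, and $\tau_r=0$ if it is not attached. Let
\[
e_r(\tau)=\E\,\sigma(\tau+a_rZ)-\sigma(\tau).
\]
Then $|e_r|\le a_r$ and $|e_r-e_{r'}|\le|a_r-a_{r'}|$. Given all the other variables, $f(x)$ is a $1$-Lipschitz function of $(Z_r)$. It therefore differs by a variable of bounded subgaussian norm from its conditional mean
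\[
\sum_rs_r\sigma(\tau_r)+\sum_{r\text{ not attached}}s_re_r(0)+\sum_{r\text{ attached}}s_re_r(\tau_r).
\]

In the first sum, an internal vertex $v$ on level $j$ contributes $\epsilon_v\sigma(U_v\cdot x)$ with coefficient $B2^{-j}-2\cdot B2^{-j-1}=0$. What remains is $B2^{-h}\sum_{v\text{ leaf}}\epsilon_v\sigma(U_v\cdot x)$. This has mean $g(x)$, and it is a sum of independent terms whose squared bounds add up to $B^22^{-h}\le1$.

The second sum has independent uniform signs and coefficients bounded by $a_r$.

In the third sum, group the nodes by the vertex to which they are attached. The groups are independent, and the group of $v$ is bounded by $A_v$ plus the values of $A$ at the children of $v$. By \eqref{Av}, the squared bounds add up to at most $24$. To bound the mean, group the nodes by pairs instead. Since $(\epsilon_v,U_v)$ and $(\epsilon_{v'},U_{v'})$ have the same law, a pair $p\in I_v$ with $v$ different from the root contributes
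\[
\E\big[\epsilon\,\big(e_{2p}(b_pU\cdot x)-e_{2p-1}(b_pU\cdot x)\big)\big],
\]
which is at most $a_{2p-1}-a_{2p}$ in absolute value. These differences add up to at most $a_1\le1$. The pairs of the root contribute at most $A_{\text{root}}\le2$. The triangle inequality for the subgaussian norm completes the proof.
\end{proof}

\subsection{Upper bound for the Rashomon ratio}
We now construct a problem that forces the cost of one level of the tree to be paid. Every input has a large component in one of many orthogonal directions, and the average over these directions smooths each ReLU. The labels contain a parity, to which a smoothed node contributes only if its weight is unusually large. They also contain a random pattern that is too complicated for the first $k$ nodes.

\begin{lemma}\label{hard}
Let $\sum a_r^2\le1$, and let $k,\lambda\ge1$ be integers with $\sum_{k\le r<(\lambda+1)k}a_r^2\le1/\lambda$. Put $\ell=\ln(3mN\lambda)$. If $N\ge Ck\ell^8$, then there are a finitely supported $\mu$ and $g\in\V_B$ with
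\[
\Rr(1)\le\exp\Big(-\frac{N\lambda}{C\ell^7}\Big).
\]
\end{lemma}
\begin{proof}
\emph{The problem.} Let $P=2^p$ satisfy $C_1k\ell^3\le P<2C_1k\ell^3$, where the constant $C_1\ge2$ is chosen below. Put
\[
q=\lceil\log_2m\rceil+2,\qquad D=1+p+q,\qquad\delta=16\sqrt P\,D^{5/2}/B.
\]
Then $D=O(\ell+\ln C_1)$. Once $C_1$ is fixed, the assumption on $N$ ensures $\delta\le1/12$. Let $\omega=\sqrt{1-\delta^2}$. The inputs are
\[
x=\big(\delta z/\sqrt D,\ \omega\,\mathbf e_i\big)\in\mathbb R^D\times\mathbb R^{d_0},\qquad z=(1,z',z''),
\]
where $z'\in\{\pm1\}^p$, $z''\in\{\pm1\}^q$ and the standard basis vector $\mathbf e_i$ are uniform and independent. The label is $8\xi(z')\chi(z'')$, where $\chi(z'')=\prod_jz''_j$ and $\xi:\{\pm1\}^p\to\{\pm1\}$ is chosen below.

These labels come from $\V_B$ for every $\xi$. Indeed, the Fourier expansion writes $\xi\chi$ as a combination of parities whose coefficients have absolute sum at most $\sqrt P$. A parity of $b\le D-1$ bits is a function of their sum $S$. By linear interpolation it equals
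\[
(-1)^b\sigma(1)+\sum_{j=0}^{b-1}\alpha_j\,\sigma(S+b-2j),\qquad|\alpha_j|\le2.
\]
Each argument is a linear form in $z$ of norm at most $D$, so the parity has norm at most $2D^2$ as a network in $z$. Passing from $z$ to $x$ multiplies the norm by $\sqrt D/\delta$. The total is at most $16\sqrt PD^{5/2}/\delta=B$.

For a network $f$, let $F(z')=\E_{z'',i}[\chi(z'')f(x)]$. Distances between functions of $z'$ are taken in $L^2$ of the uniform measure. By Jensen's inequality, $F$ is within distance $1$ of $8\xi$ whenever $f$ is in the Rashomon set.

\emph{Smoothing.} Write $w_r=(v_r,\zeta_r)$ with $v_r\in\mathbb R^D$, and define
\[
\bar\sigma(\tau)=\E\,\sigma(\tau+\omega Z),\qquad
\Phi_v(z')=\E_{z''}\big[\chi(z'')\,\bar\sigma(\delta\,v\cdot z/\sqrt D)\big].
\]
Let $\Omega_1$ be the event that, for every $r$, the empirical distribution of the coordinates of $\zeta_r$ is within $1/m$ of $\mathcal N(0,1)$ in the Wasserstein-1 distance. Its probability tends to $1$ as $d_0\to\infty$. On $\Omega_1$, the function $F$ is within distance $1$ of $\sum_rs_ra_r\Phi_{v_r}$.

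We have $\Phi_0=0$ and $|\Phi_v-\Phi_{v'}|\le\delta\|v-v'\|$. A much better bound holds for small $v$. For a smooth function $G$,
\[
\Big|\E_{z''}\Big[\chi(z'')\,G\Big(\tau+\sum_j\beta_jz''_j\Big)\Big]\Big|
\le\sup|G^{(q)}|\prod_j|\beta_j|\le\sup|G^{(q)}|\,\big(\|\beta\|/\sqrt q\big)^q,
\]
as follows by writing each difference as the integral of a derivative. The function $\bar\sigma''$ is the density of $\mathcal N(0,\omega^2)$, so Fourier inversion gives $|\bar\sigma^{(q)}|\le\omega^{1-q}\E|Z|^{q-2}\le\omega^{-q}q^{q/2}$. Therefore
\[
|\Phi_v|\le\big(\delta\|v\|/(\omega\sqrt D)\big)^q.
\]
Call node $r$ active if $\|v_r\|>t$, where $t=\sqrt D/(3\delta)$. A node that is not active has $|\Phi_{v_r}|\le2^{-q}\le1/m$. All such nodes together contribute at most $1$.

\emph{Few nodes are active.} Let $E=k\lambda t^2$, and let $\Omega_2$ be the event that $\sum_{r\text{ active}}\|v_r\|^2\le E$. Since $t^2\ge16D$,
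\[
\E\big[e^{\|v_r\|^2/4}\one(\|v_r\|>t)\big]\le e^{-t^2/8}\,\E e^{3\|v_r\|^2/8}=e^{-t^2/8}2^D\le2^{-D}\le1/m.
\]
By independence and Markov's inequality, $\Omega_2$ fails with probability at most $e^{1-E/4}$.

On $\Omega_2$ there are at most $k\lambda$ active nodes. By monotonicity of $(a_r)$, those with $r\ge k$ satisfy $\sum a_r^2\le1/\lambda$. Consequently,
\[
W:=\sum_{r\ge k,\ r\text{ active}}a_r\delta\|v_r\|\le\delta\sqrt{E/\lambda}=\sqrt{kD}/3.
\]
If $W>0$, the contribution of these nodes is $W$ times a convex combination of the functions $s_r\Phi_{v_r}/(\delta\|v_r\|)$, each bounded by $1$. The average of $kD$ independent samples from this combination, multiplied by $W$, has mean squared error at most $W^2/(kD)\le1$. We may thus replace the contribution by $kD$ terms at the price of an error of at most $1$. The coefficient of $\Phi_{v_r}$ in each term is at most $W/(kD\delta t)\le1$.

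\emph{Counting.} We keep the active nodes with $r<k$ unchanged. On $\Omega_1\cap\Omega_2$, the function $F$ is then within distance $3$ of the set
\[
\Big\{\sum_{j=1}^{2kD}\alpha_j\Phi_{v_j}:\ |\alpha_j|\le1,\ \delta\|v_j\|\le\sqrt{k\lambda D}\Big\}.
\]
This set does not depend on $\xi$. Discretizing each $\alpha_j$ and $\delta v_j$ gives a $1$-net $\mathcal G$ of it with
\[
\ln|\mathcal G|=O\big(kD^2\ln(2k\lambda D)\big)=O\big(k(\ell+\ln C_1)^3\big).
\]
Fix $C_1$ so large that $\ln|\mathcal G|<P/42$. If a function is within distance $5$ of $8\xi$, its sign differs from $\xi$ on at most $25P/64$ points. For uniform $\xi$ this has probability at most $e^{-P/42}$, by Hoeffding's inequality. Hence some $8\xi$ is at distance more than $5$ from every element of $\mathcal G$.

For this $\xi$ the Rashomon set is disjoint from $\Omega_1\cap\Omega_2$. Taking $d_0$ large and using $E\ge16D\ge48$, we get $\Rr(1)\le3e^{-E/4}\le e^{-E/8}$. Finally,
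\[
E=\frac{k\lambda N}{2304\,PD^4}\ge\frac{N\lambda}{C\ell^7}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Apply Lemma \ref{steer} to $a/\sqrt{c_0\gamma}$ and $g/\sqrt{c_0\gamma}$. Since $c_0\le1$, the numbers $\lambda_k$ in the lemma are at most those in the theorem. Scaling back gives $\E_Q\|f-g\|_\mu^2\le Cc_0\gamma$, which is at most $\gamma/2$ for small $c_0$. The claim follows from \eqref{change}.

(ii) For $k\le m$ we have $\lambda_k\le\lceil\gamma/a_m^2\rceil$, and also $m\le\gamma/a_m^2$. The integer $\lambda=\max(1,\lambda_k-1)\ge\lambda_k/2$ satisfies the hypothesis of Lemma \ref{hard} after rescaling, and $\ln(3mN\lambda)\le2\ell$. Apply the lemma for each $k\le N/(C\ell^8)$.
\end{proof}

\subsection{Choice of the output weights}
\begin{corollary}\label{profiles}
Let the weights be normalized so that $\sum a_r^2=c_0\gamma$.
\begin{itemize}
\item[(i)] If $a_r$ is proportional to $1/(\sqrt r\ln(er))$, then $\K(\rho_a)\le CN\ln^4(2N)$ for every $m\ge CN\ln(2N)$.
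\item[(ii)] Fix $\theta>1$ and $\beta\ge0$. Let $m=\lceil N^\theta\rceil$ and let $a_r^2$ be proportional to $r^{-\beta}$. As $N\to\infty$,
\[
\K(\rho_a)=\begin{cases}N^{1+o(1)}\,m^{(1-\beta)/(2-\beta)},&\beta\le1,\\ N^{\beta+o(1)},&\beta\ge1.\end{cases}
\]
\end{itemize}
\end{corollary}
\begin{proof}
Let $k\le m/2$. In (i), the series $\sum1/(r\ln^2(er))$ converges, so $\sum_{k\le r<2k}a_r^2\ge c\gamma/\ln^2(2k)$ and $\lambda_k\le C\ln^2(2k)$.

In (ii), the implied constants may depend on $\beta$. For $\beta<1$, the sum in the definition of $\lambda_k$ is of order $\gamma\min(1,\lambda k/m)^{1-\beta}$, so $\lambda_k$ is of order $(m/k)^{(1-\beta)/(2-\beta)}$. For $\beta=1$ we have $\lambda_k\le C\ln m$. For $\beta>1$, the sum is of order $\gamma k^{1-\beta}$, so $\lambda_k$ is of order $k^{\beta-1}$. Substituting in Theorem \ref{main} gives both claims.
\end{proof}

The measure in (i) does not depend on $B$ or on the data. By Lemma \ref{any}, it is within a factor $O(\ln^4N)$ of the best possible measure.

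\section{Rashomon ratio of deeper networks}
Let $\V^1_B$ consist of the linear functions of norm at most $B$. Let $\V^{L+1}_B$ consist of the finite sums $\sum_j\alpha_j\sigma(g_j)$ with $g_j\in\V^L_1$ and $\sum|\alpha_j|\le B$. Thus $\V^2_B=\V_B$. Applying the Cauchy--Schwarz inequality in each layer shows that $\V^L_B$ contains every bias-free ReLU network with $L$ weight matrices whose Frobenius norms have product at most $B$.

Fix an integer $J\ge2$. Let $\rho^1$ be the law of $w\cdot x$ with $w\sim\mathcal N(0,I_d)$, and let $\rho^{L+1}$ be the law of
\[
\sum_{j=0}^{J-1}\frac1{\sqrt{2^jJ}}\sum_{i=1}^{2^{j+1}}s_{ji}\,\sigma(f_{ji}),
\]
where the signs are uniform, the subnetworks $f_{ji}$ have law $\rho^L$, and all are independent.

\begin{theorem}\label{deep}
Suppose that $2^J\ge4N(26J)^L$. Draw a network from $\rho^L$ and multiply it by $(\gamma/(2\cdot26^{L-1}))^{1/2}$. Under this measure, for every $d$, $\mu$ and $g\in\V^L_B$,
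\[
\ln(1/\Rr(\gamma))\le6\,(104J^2)^{L-1}N.
\]
\end{theorem}
For fixed $L$ we can take $J=O(\ln2N)$. The bound is then $O(N\ln^{2L-2}(2N))$.

\begin{proof}
Put $V_L=26^{L-1}$ and $A_L=(4J^2)^{L-1}$. We claim that, whenever $1\le b^2\le2^{J-1}J^{-L}$ and $g\in\V^L_b$, there is a distribution $Q[g]$ with
\[
\KL(Q[g]\|\rho^L)\le A_Lb^2,\qquad\sup_x\E_{Q[g]}(f(x)-g(x))^2\le V_L.
\]
The theorem follows from \eqref{change} with $b^2=2V_LN$. For $L=1$, shift the Gaussian.

For the inductive step, write $g\in\V_b^{L+1}$ as $b\,\E[\epsilon\sigma(G)]$, where $G$ takes finitely many values in $\V^L_1$. Take a binary tree of height $h=\lceil\log_2b^2\rceil\le J-1$ with independent copies $(\epsilon_v,G_v)$ at its vertices. Let $t_j=b\sqrt{J2^{-j}}$. For $j\le h$ we have $1\le t_j^2\le b^2J$, so the inductive hypothesis applies to $t_jG$.

Give each vertex $v$ on level $j$ two subnetworks from block $j$. Attach the first to $v$, with sign $\epsilon_v$ and law $Q[t_jG_v]$. If $v$ has a parent $v'$, attach the second to $v'$, with sign $-\epsilon_{v'}$ and law $Q[t_jG_{v'}]$. The other subnetworks keep their original law. The relative entropy is at most
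\[
\sum_{j=0}^h2^{j+1}(A_Lt_j^2+1)\le2J^2A_Lb^2+8b^2\le A_{L+1}b^2.
\]

The error at a point $x$ has three parts. If every attached subnetwork were equal to its target, their sum would telescope to $b2^{-h}\sum_{v\text{ leaf}}\epsilon_v\sigma(G_v(x))$, whose mean squared distance from $g(x)$ is at most $1$. The second part consists of the deviations from the targets. These are independent for different vertices, each vertex has at most three of them, and the squared output weights add up to $2$. Their sum thus has variance at most $6V_L$. Their means cancel in pairs, except for one term at the root of size at most $\sqrt{V_L}$. The third part comes from the remaining subnetworks. They have independent signs and second moments at most $2^{L-1}$, so this part has second moment at most $2V_L$. The mean squared error is at most $(1+\sqrt7+\sqrt2)^2V_L\le26V_L$.
\end{proof}

\section{Rashomon ratio of a wide network and the Gram matrix}
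In this section $a_r=\kappa/\sqrt m$. For a map $u:\mathbb R^d\to\mathbb R^d$ and $w\sim\mathcal N(0,I_d)$, let $g_u(x)=\E[u(w)\cdot x\ \one(w\cdot x\ge0)]$, and define
\[
\mathcal C(\gamma)=\inf\big\{\E\|u(w)\|^2+\alpha^2:\ \alpha\in\mathbb R,\ \|g-g_u-\alpha\|_\mu^2\le\gamma\big\}.
\]
The Gram matrix of a dataset has entries $H^\infty_{ij}=\E[x_i\cdot x_j\,\one(w\cdot x_i\ge0,\,w\cdot x_j\ge0)]$. It is positive definite when no two inputs are parallel \cite{du}. In that case, the least value of $\E\|u\|^2$ for which $g_u$ takes the values $y$ is $\gram$. Thus $\mathcal C(\gamma)\le\gram$, and $\mathcal C(\gamma)$ is the version of this quantity that allows an error $\gamma$ and a constant term.

\begin{lemma}\label{mean}
If $\Rr(\gamma)\ge e^{-K}$, then there are functions $\bar f$ and $G$ with $\|\bar f-g\|_\mu^2\le\gamma$, $\E G(w)^2\le3\kappa^2K$ and
\[
\sup_x\big|\bar f(x)-\E[G(w)\sigma(w\cdot x)]\big|\le C\kappa(K+1)\sqrt{\ln(2m)/m}.
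\]
\end{lemma}
\begin{proof}
Condition $\rho_a$ on the Rashomon set, and let $\bar f$ be the mean network. Then $\|\bar f-g\|_\mu^2\le\gamma$ by convexity. All nodes have the same conditional law. Let $p(s,w)$ be its density with respect to the original law, and let $\varphi(p)=p\ln p-p+1$. Relative entropy with respect to a product measure is superadditive, so $\E\varphi(p)\le K/m$. Moreover,
\[
\bar f(x)=\kappa\sqrt m\ \E[(p-1)\,s\,\sigma(w\cdot x)].
\]
Put $G(w)=\kappa\sqrt m\,\E_s[s(p-1)\one(p\le2)]$. Since $(p-1)^2\le3\varphi(p)$ for $p\le2$, we get $\E G^2\le3\kappa^2K$.

For $p>2$ we have $p-1\le3\varphi(p)$, and for all $p\ge0$ and $\tau$ we have $p\tau\le\varphi(p)+e^\tau-1$. With $Z=w\cdot x$ and $T=\sqrt{2\ln m}$, this gives
\[
\E\big[(p-1)\one(p>2)|Z|\big]\le\frac{3TK}m+\E\big[p\,\sigma(|Z|-T)\big]\le\frac{(3T+1)K}m+4e^{-T^2/2}.
\]
Multiplying by $\kappa\sqrt m$ proves the last claim.
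\end{proof}

\begin{theorem}\label{gramthm}
Let $\kappa^2=\gamma/16$, $S=1+\mathcal C(\gamma/16)/\gamma$ and $m\ge CS^7$. Then, for every $d$ and $\mu$,
\[
\mathcal C(4\gamma)/\gamma\ \le\ \ln(1/\Rr(\gamma))\ \le\ CS^3.
\]
\end{theorem}
\begin{proof}
Let $\gamma=1$. Choose $u$ and $\alpha$ with $\E\|u\|^2+\alpha^2\le S$ and $\|g-g_u-\alpha\|_\mu\le1/4$. Put $M=\kappa\sqrt m$ and $\tau=1/(32S)$. Under $Q$, let the nodes be independent. The sign $s$ of a node has mean $\alpha\sqrt{2\pi}/M$, and its weight is
\[
w=\sqrt{1-\tau^2}\,w'+\tau w''+s\,u(w')/M,
\]
where $w'$ and $w''$ are standard Gaussian and $s,w',w''$ are independent. Given $s$ and $w'$, the last term shifts a Gaussian of variance $\tau^2$. Therefore
\[
\KL(Q\|\rho_a)\le m\Big(\frac{2\pi\alpha^2}{M^2}+\frac{\E\|u\|^2}{2M^2\tau^2}\Big)\le CS^3.
\]

Fix $x$, and write $w\cdot x=Z+sb$ with $b=u(w')\cdot x/M$. Then $\sigma(Z+sb)$ differs from $\sigma(Z)+sb\,\one(Z\ge0)$ by at most $|b|\one(|Z|\le|b|)$. Given $w'$, the variable $Z$ is normal with variance $\tau^2$, so this error has mean at most $S/(M^2\tau)$. It follows that
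\[
\big|\E_Qf(x)-\alpha-\E[u(w')\cdot x\ \one(Z\ge0)]\big|\le S/(M\tau)\le1/8.
\]
The signs of $Z$ and $w'\cdot x$ differ with probability $\arcsin(\tau)/\pi\le\tau/2$. By the Cauchy--Schwarz inequality, the last expectation is within $\sqrt{S\tau/2}=1/8$ of $g_u(x)$. Hence $\|\E_Qf-g\|_\mu\le1/2$. The variance of $f(x)$ is at most $2\kappa^2(1+S/M^2)\le1/4$. So $\E_Q\|f-g\|_\mu^2\le1/2$, and \eqref{change} gives the second inequality.

For the first inequality, apply Lemma \ref{mean} with $K=\ln(1/\Rr(1))\le CS^3$. If the constant in the assumption on $m$ is large enough, the error in that lemma is at most $1$. Expand $G=\sum_{j\ge0}G_j$ into Hermite components of degree $j$. Put $u=\sum_{j\ge1}\nabla G_j/j$ and $\alpha=G_0/\sqrt{2\pi}$. Gaussian integration by parts gives $\E[G(w)\sigma(w\cdot x)]=g_u(x)+\alpha$ and $\E\|u\|^2=\sum_{j\ge1}\E G_j^2/j$. Thus $\mathcal C(4)\le\E G^2\le3\kappa^2K\le K$.
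\end{proof}

The next lemma shows that the cube is necessary, however $\kappa$ is chosen.

\begin{lemma}\label{three}
Let $0<\delta\le1/2$, $m\ge C\delta^{-7}$ and $\kappa>0$. There is a finitely supported problem with $\gram\le64\pi\gamma/\delta$ and $\ln(1/\Rr(\gamma))\ge c\,\delta^{-3}$. Its labels come from $\V_B$ with $B=13\sqrt\gamma/\delta$.
\end{lemma}
\begin{proof}
Let $\gamma=1$. Give probability $1/4$ to each of the points $x_j=(\cos j\delta,\sin j\delta)$, $j=-1,0,1$. Spread the remaining $1/4$ evenly over $d_0$ orthonormal vectors perpendicular to their plane. The label is $4$ at $x_0$ and $0$ elsewhere.

Let $A$ be the event that $w\cdot x_0\ge0$ and one of $w\cdot x_{\pm1}$ is negative. It has probability $\delta/\pi$. The map $u(w)=4\big((2\pi/\delta)\one_A-2\big)x_0$ reproduces the labels and has $\E\|u\|^2\le64\pi/\delta$. With $u_j=(-\sin j\delta,\cos j\delta)$, the labels are also the values of
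\[
\frac4{\sin\delta}\big(\sigma(u_{-1}\cdot x)-2\cos\delta\ \sigma(u_0\cdot x)\big),
\]
which has norm at most $13/\delta$.

If $\kappa^2\ge12$, the ratio tends to $0$ as $d_0\to\infty$, by \eqref{cloud}. Suppose then that $\kappa^2<12$ and $K=\ln(1/\Rr(1))\le\delta^{-3}$. By the assumption on $m$, the error in Lemma \ref{mean} is at most $1/4$. Define
\[
\Delta f=f(x_{-1})+f(x_1)-2\cos\delta\ f(x_0).
\]
We have $|\Delta g|\ge7$ and $|\Delta\bar f-\Delta g|\le2\sqrt6<5$. Hence $|\E[G(w)\,\Delta\sigma(w\cdot x)]|\ge1$.

Since $x_{-1}+x_1=2\cos\delta\ x_0$, the quantity $\Delta\sigma(w\cdot x)$ vanishes unless $w\cdot x_{-1}$ and $w\cdot x_1$ have opposite signs. This happens with probability $2\delta/\pi$, and the quantity is then at most $\delta$ times the length of the planar component of $w$. That length is independent of the event, so the second moment is at most $4\delta^3/\pi$. The Cauchy--Schwarz inequality gives $1\le3\kappa^2K\cdot4\delta^3/\pi$, and so $K\ge c\,\delta^{-3}$.
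\end{proof}

\begin{corollary}
For equal output weights, the infimum of $\K(\rho_a)$ over all $m$ and $\kappa$ is $N^{3/2+o(1)}$.
\end{corollary}
\begin{proof}
For $\kappa^2=c_0\gamma$ and $k\le m/2$ we have $\lambda_k\le C\sqrt m$. Theorem \ref{main}(i) with $m$ of order $N\ln N$ gives the upper bound.

For the lower bound, we may assume $\kappa^2<3\gamma$ by \eqref{cloud}. Replacing $\gamma$ by $3\gamma$ only increases the ratio, so we may assume $\kappa^2\le\gamma$. If $m\ge N^4$, use Lemma \ref{three} with $\delta=13/\sqrt N$. If $m<N^4$, use Lemma \ref{hard}. We take $k=m+1$ and $\lambda=\lceil N\rceil$ when $m\le N/\ln^9N$, and $k=1$ and $\lambda=\lfloor\sqrt m\rfloor$ otherwise.
\end{proof}

\section{Advantage of the nearly optimal measure for classification}\label{sec:adv}
We now take labels $y\in\{\pm1\}$ and the 0/1 loss $\one(yf(x)\le0)$. This loss does not depend on the overall scale of the network, so no scale has to be chosen.

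\begin{theorem}\label{margin}
Suppose that some $g\in\V_B$ satisfies $yg(x)\ge1$ almost surely. Let $a_r=1/(\sqrt r\ln(er))$, $n\ge2$ and $m\ge CB^2\ln^2(Bn)$. Draw $n$ independent training points, and draw $f$ from $\rho_a$ conditioned on classifying all of them correctly. With probability at least $1-\delta$, the population loss of $f$ is at most
\[
\frac{CB^2\ln^5(Bn)+\ln(1/\delta)}n.
\]
\end{theorem}
\begin{proof}
The margin condition implies $B\ge1$. Rescale so that $\sum a_r^2=1$, and apply Lemma \ref{steer} to $Tg$ with $T=C\sqrt{\ln n}$. As in Corollary \ref{profiles}, $\lambda_k\le C\ln^2(2k)$ for $k\le m/2$, so $\KL(Q\|\rho_a)\le CB^2\ln^5(Bn)$. Under $Q$, each training point is misclassified with probability at most $1/(2n)$. By \eqref{change}, for almost every training set, the networks with no training error have measure at least $e^{-K}$, where $K=CB^2\ln^5(Bn)$.

A fixed network with population loss above $\varepsilon$ fits the training set with probability at most $e^{-n\varepsilon}$. By Fubini's theorem, the probability of drawing such a network is at most $e^{K-n\varepsilon}$. Take $\varepsilon=(K+\ln(1/\delta))/n$.
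\end{proof}

The class $\V_B$ realizes every labeling of $\lfloor B^2/4\rfloor$ orthonormal vectors with margin one. By the standard lower bound for shattered sets \cite{ehkv}, every learning method has worst-case error at least $c\min(1,B^2/n)$ when $B\ge3$. Theorem \ref{margin} is therefore optimal up to its logarithmic factor.

\section{Conclusion}
Coupkova and Boutin \cite{cb} suggested that the size of the Rashomon set might account for the performance of neural networks. For networks of bounded norm, we showed that it recovers the optimal generalization guarantee up to logarithmic factors, provided that the measure is chosen well. It is enough to spread the variance evenly over the scales of the node index, which means taking output weights of size about $1/\sqrt r$. With equal output weights the exponent of the ratio is polynomially larger at every width. At large widths it is controlled by the Gram matrix, up to a cube that cannot be avoided.

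Several questions remain. We have not optimized the logarithmic factors, and we do not know whether a measure independent of the data can reach exponent $O(N)$. The networks in Theorem \ref{deep} have the shape of a tree, and the logarithmic factor grows with the depth. It would be useful to have a similar measure on fully connected networks with a cost that is polynomial in the depth.

\begin{thebibliography}{99}
\bibitem{arora} S. Arora, S. Du, W. Hu, Z. Li, and R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. In \emph{ICML}, 2019.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research}, 18, 2017.
\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39, 1993.
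\bibitem{bietti} A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. In \emph{ICLR}, 2021.
\bibitem{breiman} L. Breiman. Statistical modeling: The two cultures. \emph{Statistical Science}, 16, 2001.
\bibitem{buzaglo} G. Buzaglo, I. Harel, M. Shpigel Nacson, A. Brutzkus, N. Srebro, and D. Soudry. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. In \emph{ICML}, 2024.
\bibitem{ckp} B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. \emph{Journal of the London Mathematical Society}, 60, 1999.
\bibitem{caron} F. Caron, F. Ayed, P. Jung, H. Lee, J. Lee, and H. Yang. Over-parameterised shallow neural networks with asymmetrical node scaling: Global convergence guarantees and feature learning. Preprint, 2023.
\bibitem{chiang} P. Chiang, R. Ni, D. Y. Miller, A. Bansal, J. Geiping, M. Goldblum, and T. Goldstein. Loss landscapes are all you need: Neural network generalization can be explained without the implicit bias of gradient descent. In \emph{ICLR}, 2023.
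\bibitem{chizat} L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. In \emph{COLT}, 2020.
\bibitem{cb} E. Coupkova and M. Boutin. On the Rashomon ratio of infinite hypothesis sets. arXiv:2404.17746, 2024.
\bibitem{du} S. S. Du, X. Zhai, B. P\'oczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. In \emph{ICLR}, 2019.
\bibitem{ehkv} A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82, 1989.
\bibitem{giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.
\bibitem{golowich} N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018.
\bibitem{ji} Z. Ji, M. Telgarsky, and R. Xian. Neural tangent kernels, transportation mappings, and universal approximation. In \emph{ICLR}, 2020.
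\bibitem{langford} J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In \emph{NIPS}, 2002.
\bibitem{madhow} S. Madhow and Y.-X. Wang. ``Deep lifts'': Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.
\bibitem{neal} R. M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.
\bibitem{semenova} L. Semenova, C. Rudin, and R. Parr. On the existence of simpler machine learning models. In \emph{ACM FAccT}, 2022.
\bibitem{syed} Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In \emph{ICML}, 2023.
\bibitem{vaintrob} D. Vaintrob and K. H\"anni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735, 2026.
\bibitem{valle} G. Valle-P\'erez, C. Q. Camargo, and A. A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. In \emph{ICLR}, 2019.
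\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
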